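# The Price of Decoupling: A Sharp Imbalance Threshold for Class Prototypes on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

On balanced data, NormFace, NTCE and the decoupled loss NONL have the same global minimizers: the Neural Collapse (NC) configurations (Koromilas et al., 2026). We determine how much class imbalance NONL tolerates before its optimum misclassifies the training set. Our setting is the full-batch unconstrained features model with clean labels, $K\ge3$ classes, dimension $d\ge K$ and temperature $\tau$. If every class has frequency at least $12\sqrt\tau$, every global minimizer classifies every sample correctly. The square root is optimal. For each fixed $K\ge6$ and all small $\tau$, we construct class frequencies of at least $\eta_K\sqrt\tau$ for which every global minimizer misclassifies $K-4$ entire classes. For fixed $K$, NormFace and NTCE remain correct down to frequencies exponentially small in $1/\tau$. We also identify the geometry behind this gap. For fixed class sizes and $\tau\to0$, NormFace and NTCE approach NC, while NONL approaches the inscribed simplex with the largest frequency-weighted sum of altitudes. Failure also occurs at a standard temperature: with $\tau=0.1$ and class sizes $(2000,3,1)$, the NONL optimum misclassifies the rarest class.

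## 1. Introduction

Koromilas et al. (2026) obtain two classification losses from NormFace (Wang et al., 2017). NTCE makes each class prototype an anchor and contrasts it against the samples. NONL then removes the anchor's own class from the denominator, which *decouples* alignment from uniformity. They prove that all three losses are minimized exactly at Neural Collapse when classes are balanced. They also report gains on long-tailed data, which they attribute to an NC-like geometry, and they list balance as a limitation of their theory. *How far beyond balanced data can the guarantee for NONL extend?*

We study the weakest useful part of that guarantee: the learned prototypes should classify the training samples correctly. The obstacle comes from decoupling itself. Under NormFace and NTCE, a well-separated class exerts an exponentially small force on the others. Under NONL, its loss keeps decreasing linearly in its margin, so a frequent class compresses the rare ones into a small cap. Moreover, NONL compares *samples for a fixed prototype*, whereas prediction compares *prototypes for a fixed sample*. Once the cap is small enough, these comparisons disagree.

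Write $p_{\min}$ for the smallest class frequency. For full-batch training with unconstrained features and $d\ge K\ge3$, we make **four contributions**:

**C1.** We find the **low-temperature geometry of NONL for arbitrary class sizes**. It is an acute simplex, and it is regular only for balanced classes (Theorem 4.1).

**C2.** We prove that NONL minimizers have **zero training error whenever $p_{\min}\ge12\sqrt\tau$** (Theorem 4.2).

**C3.** We give a **matching construction** for every fixed $K\ge6$ and small $\tau$. All but four classes are misclassified although $p_{\min}\ge\eta_K\sqrt\tau$ (Theorem 4.3). We also give an explicit three-class failure for every $\tau\le0.1$ (Proposition 4.4).

**C4.** We establish an **exponential separation**: for fixed $K$, NormFace and NTCE can fail only when $p_{\min}\le e^{-\Omega(1/\tau)}$ (Proposition 4.5).

## 2. Related Work

**Neural Collapse under imbalance.** NC was identified by Papyan et al. (2020). For cross-entropy with norm constraints or penalties, strong imbalance makes minority classes coincide (Fang et al., 2021), at thresholds computed by Hong and Ling (2024). Thrampoulidis et al. (2022) describe the geometry in the limit of vanishing regularization. We borrow the convex relaxation used in this literature. *In our examples the class features stay distinct, and a wrong prototype wins strictly.*

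**Contrastive learning on the hypersphere.** Yaras et al. (2022) prove NC for balanced normalized softmax, and Jiang et al. (2024) relate its low-temperature limit to maximizing the smallest margin. NONL follows the decoupled loss of Yeh et al. (2022). The closest imbalance results concern contrastive losses without learned prototypes. Nguyen et al. (2026) characterize their optima by a convex program and give sufficient conditions for minority collapse, including when negatives exclude the anchor's class. Vock et al. (2026) prove collapse and uniqueness for imbalanced supervised contrastive learning. Jeong et al. (2026) show that the regular simplex is not optimal for that loss on long-tailed data. If class features serve as prototypes, a collapsed class can at worst tie with another. *We treat separately learned prototypes and give matching bounds for their failure.*

**Simplex geometry.** Non-obtuse simplices correspond to graph Laplacians (Fiedler, 2011). The barycentric coordinates of their circumcenters are the resistance curvatures of Devriendt and Lambiotte (2022). We also use the classical fact that the square root of an M-matrix is an M-matrix (Alefeld and Schneider, 1982). *Our construction turns a vertex of negative curvature into a prototype that outscores the true prototypes of other classes.*

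## 3. Preliminaries

**Notation.** The classes are $0,\dots,K-1$. There are $M$ samples with labels $y_i$, and class $c$ has frequency $p_c>0$. The features $u_i$ and prototypes $w_c$ are free unit vectors in $\mathbb R^d$. **Throughout, $d\ge K\ge3$.** Uniqueness and convergence of configurations are meant up to orthogonal maps. We write $D_v$ for the diagonal matrix with diagonal $v$.

### 3.1 Normalized Losses

Each loss has the form $\frac1M\sum_i\big(-u_i^\top w_{y_i}/\tau+\log Z_i\big)$, with

$$
Z_i^{\rm NormFace}=\sum_c e^{u_i^\top w_c/\tau},\qquad
Z_i^{\rm NTCE}=\sum_l e^{u_l^\top w_{y_i}/\tau},\qquad
Z_i^{\rm NONL}=\sum_{l:\,y_l\ne y_i}e^{u_l^\top w_{y_i}/\tau}.
$$

Sample $i$ is *correctly classified* if $u_i^\top w_{y_i}>u_i^\top w_c$ for all $c\neq y_i$. It is *misclassified* if some $c$ has a strictly larger score than $y_i$.

Theorem 4.1 of Koromilas et al. (2026) states that, for balanced classes and $d\ge K$, every global minimizer of each loss satisfies NC. That is, $u_i=w_{y_i}$, and the prototypes form a simplex equiangular tight frame (ETF): $w_j^\top w_c=-1/(K-1)$ for $j\ne c$.

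For arbitrary class sizes, minimizers still give all samples of a class the same feature (Lemma A.1). From now on $u_c$ denotes the feature of class $c$, and $S_{jc}=u_j^\top w_c$.

### 3.2 Simplices

For a simplex with vertices $x_c$, let $g_c$ be the gradient of the $c$-th barycentric coordinate within the affine hull, and put $G_{jc}=g_j^\top g_c$. The kernel of $G$ is spanned by $\mathbf 1$, and $G$ determines the simplex up to congruence.

The altitude from $x_c$ has length $h_c=1/\|g_c\|$. The opposite facet has inward unit normal $h_cg_c$. The foot of the altitude has barycentric coordinates

$$\bar A_{jc}=-h_c^2G_{jc}\qquad(j\ne c).$$

The simplex is *acute* if $G_{jc}<0$ for all $j\ne c$.

## 4. Prototype Learning under Class Imbalance

### 4.1 Revisiting Decoupling: From Margins to Altitudes

For collapsed features, $\tau L_{\rm NONL}$ equals $\tau\log M$ plus

$$
F(S)=\sum_c p_c\Big(-S_{cc}+\tau\log\sum_{j\ne c}p_je^{S_{jc}/\tau}\Big).\tag{1}
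$$

At low temperature, $F$ rewards a *weighted average* of the class margins. The other two losses are governed by the *smallest* margin. Imbalance makes this difference visible.

**Theorem 4.1 (Low-temperature geometry).** *Fix the class frequencies and let $\tau\to0$. The optimal NONL features converge to the unique simplex with $K$ vertices on the unit sphere that maximizes $\sum_cp_ch_c$. The prototypes converge to its inward unit facet normals. This simplex is acute, and it is regular if and only if the classes are balanced.*

### 4.2 A Square-Root Threshold

Although NC is lost, correct classification survives over a range of class sizes.

**Theorem 4.2 (Correct classification).** *If $p_{\min}\ge12\sqrt\tau$, every global minimizer of NONL satisfies $S_{cc}>0>S_{jc}$ for all $j\ne c$. In particular, all samples are correctly classified.*

Our main construction shows that the dependence on $\tau$ cannot be improved.

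**Theorem 4.3 (Matching failure).** *For every $K\ge6$ there are $\eta_K,\tau_K>0$ with the following property. For each $\tau<\tau_K$ there are class sizes with $p_{\min}\ge\eta_K\sqrt\tau$ such that every global minimizer of NONL misclassifies all samples of classes $4,\dots,K-1$.*

The construction has one head class and $K-1$ tail classes with frequencies of order $\sqrt\tau$. The head confines the tail to a cap of radius $O(\sqrt\tau)$. After magnification, the tail features form a simplex that solves a Euclidean variational problem. We choose the frequencies so that the circumcenter of this simplex lies beyond the facet opposite vertex 3. Prototype $w_3$ then gives a positive score to every tail class, and this score exceeds the true-class score of the rarest ones.

With stronger imbalance, three classes and a standard temperature suffice.

**Proposition 4.4 (An explicit example).** *Let $\tau\le1/10$ and take class sizes $(\lceil200/\tau\rceil,3,1)$, or any multiple of them. Every global minimizer of NONL misclassifies the rarest class.*

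### 4.3 The Three Losses Compared

**Proposition 4.5 (Coupled losses).** *Every global minimizer classifies all samples correctly provided that*

$$
p_{\min}>2(K-1)e^{-\frac{K}{(K-1)\tau}}\ \ \text{(NormFace)},\qquad
p_{\min}>2(K-1)e^{-\frac{1}{(K-1)\tau}}\ \ \text{(NTCE)}.
$$

*For fixed class frequencies, the minimizers of both losses converge to NC as $\tau\to0$.*

Define the *critical frequency* of a loss as the supremum of $p_{\min}$ over class sizes for which some global minimizer fails to classify all samples correctly. For fixed $K\ge6$ and $\tau\to0$, our results give the following comparison.

| Loss | Limit at fixed class sizes | Critical frequency |
|---|---|---|
| NormFace | simplex ETF | at most $e^{-\Omega(1/\tau)}$ |
| NTCE | simplex ETF | at most $e^{-\Omega(1/\tau)}$ |
| NONL | maximizer of $\sum_cp_ch_c$ | $\Theta(\sqrt\tau)$ |

## 5. Discussion

**The role of decoupling.** NTCE and NONL differ only in the same-class terms of the denominator. Removing these terms reduces the guaranteed imbalance ratio from exponential in $1/\tau$ to order $\tau^{-1/2}$, for fixed $K\ge6$. As a concrete case, take $\tau=0.05$ and sizes $(4000,3,1)$. Propositions 4.4 and 4.5 show that NormFace and NTCE are correct on every sample, while NONL loses a class.

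**Avoiding the failure.** Suppose that each sample is weighted by its inverse class size, both in the outer average and in the denominators. The objective then reduces to the balanced version of (1), and NC is restored. In both of our examples the class features are distinct, so using class means as prototypes also removes the errors.

### 5.1 Limitations

**(i)** We analyze full-batch global minimizers with unconstrained features. This does not contradict the mini-batch experiments of Koromilas et al. (2026), whose imbalance ratios are at most 100.

**(ii)** The threshold is sharp in its dependence on $\tau$. We do not optimize constants or the dependence on $K$. The constant $\eta_K$ is not explicit, and Theorem 4.2 applies only when $\tau\le1/(144K^2)$.

**(iii)** We do not determine the exponent for $K\in\{3,4,5\}$.

## 6. Conclusion

The agreement between the optima of NormFace, NTCE and NONL depends on balance. In the unconstrained features model with a fixed number $K\ge6$ of classes, the worst-case guarantee of correct classification for NONL extends to class frequencies of order $\sqrt\tau$ and no further. The two coupled losses tolerate exponentially rarer classes.

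## Appendix A. Optimality Conditions

**Lemma A.1 (Reduction to class features).** *For each of the three losses, every global minimizer has constant features within each class.*

*Proof.* By Jensen's inequality, replacing features by their class means does not increase the loss. The result is a smooth convex function $f(S)$ with $\partial f/\partial S_{cc}<0$.

Minimize $f$ over vectors $u_c,w_c$ in the unit ball. This is equivalent to minimizing over $2K\times2K$ Gram matrices $\Gamma\succeq0$ with diagonal at most one. Indeed, projecting the $w_c$ onto the span of the $u_c$ realizes any feasible $S$ in dimension $K$. The Gram problem is convex and strictly feasible. With $B=-\nabla f(S)$, its KKT conditions give multipliers $\alpha,\lambda\ge0$ for the norm constraints such that

$$
\Lambda=\begin{pmatrix}D_\alpha&-B\\-B^\top&D_\lambda\end{pmatrix}\succeq0,\qquad\Lambda\Gamma=0.\tag{2}
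$$

In particular $\alpha_c\lambda_c\ge B_{cc}^2>0$, so every norm constraint is active. The relaxed minimum is therefore attained by a feasible collapsed configuration. Hence the class means of any sample-level minimizer also minimize $f$, and they have unit norm. A mean of unit vectors has unit norm only if they coincide. ∎

For NONL we take $f=F$, allowing any positive probability vector $p$. For $j\ne c$ put

$$
A_{jc}=\frac{p_je^{S_{jc}/\tau}}{\sum_{k\ne c}p_ke^{S_{kc}/\tau}},\qquad m_c=\lambda_c/p_c .
$$

Then $B_{cc}=p_c$ and $B_{jc}=-p_cA_{jc}$, so (2) gives

$$
m_cw_c=u_c-\sum_{j\ne c}A_{jc}u_j,\qquad
\alpha_ju_j=p_jw_j-\sum_{c\ne j}p_cA_{jc}w_c .\tag{3}
$$

Summing the second equation yields $\sum_j\alpha_ju_j=0$. Taking inner products in (3) shows that $\sigma:=\langle B,S\rangle=\sum\alpha_j=\sum\lambda_c$. Since $m_c\le2$, we have $\sigma\le2$. Since $\alpha_c=\|\sum_{j\ne c}\alpha_ju_j\|\le\sigma-\alpha_c$, we have $\alpha_c\le1$. Together with $\alpha_c\lambda_c\ge p_c^2$, this gives

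$$
\alpha^\top S=0,\qquad\alpha_cm_c\ge p_c,\qquad p_c\le m_c\le2 .\tag{4}
$$

Let $U,W$ have columns $u_c,w_c$. By (3), $WD_\lambda W^\top=UBW^\top=UD_\alpha U^\top$. Therefore

$$
\big(D_\lambda^{1/2}W^\top WD_\lambda^{1/2}\big)^2=D_\lambda^{1/2}S^\top D_\alpha SD_\lambda^{1/2}.\tag{5}
$$

**Lemma A.2 (Uniqueness).** *For NONL, the optimal $S$ and the quantities $A,m,\alpha,\lambda$ are unique and depend continuously on $p$.*

*Proof.* Log-sum-exp is strictly convex modulo constant shifts. Two minimizers $S,S'$ therefore have the same $A$ and the same $B$. Now $0\le\langle\Lambda,\Gamma'\rangle=2\sigma-2\sigma'$, and the same holds with the roles exchanged. Hence $\Lambda\Gamma'=0$, so the multipliers and $m$ agree. The values of $A$ and $m$ determine each column of $S$ up to a constant, which $\alpha^\top S=0$ fixes. Continuity follows from uniqueness, compactness and (3). ∎

**Lemma A.3 (Square roots).** *Let $X\succeq0$ have positive diagonal, and suppose that $(X^2)_{jc}\le0$ for all $j\ne c$. Then*

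$$-X_{jc}\ge\frac{-(X^2)_{jc}}{X_{jj}+X_{cc}}\qquad(j\ne c).$$

*Proof.* For large $s$, write $X^2=s(I-P)$, where $P$ is entrywise nonnegative and $0\preceq P\preceq I$. Every nonconstant coefficient in the power series of $\sqrt{1-t}$ is negative, so the off-diagonal entries of $X$ are nonpositive. Thus

$$(X^2)_{jc}=X_{jc}(X_{jj}+X_{cc})+\sum_{k\ne j,c}X_{jk}X_{kc}\ge X_{jc}(X_{jj}+X_{cc}).\qquad∎$$

## Appendix B. Correct Classification and Limiting Geometry

### Proof of Theorem 4.2

Let $\rho=p_{\min}\le1/3$, so that $\tau\le\rho^2/144$. Define

$$
b_{jc}=\frac{p_j}{m_j}\cdot\frac{\lambda_c}{\lambda_j+\lambda_c},\qquad
\varepsilon=\tau\log\frac{128}{\rho^4}.
$$

Since $\rho\log(128/\rho^4)<3.1$ on $(0,1/3]$, we have $\varepsilon\le\rho/40$. For any frequency vector with all entries at least $\rho$, we show that the condition

$$A_{jc}\ge b_{jc}/32\quad\text{for all }j\ne c\tag{6}$$

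implies the same condition with $16$ in place of $32$.

**Step 1: signs of the scores.** By (4), $b_{jc}\ge\rho^3/4$, so (6) gives $A_{jc}\ge\rho^3/128$. For $j,k\ne c$,

$$
S_{jc}-S_{kc}=\tau\log\frac{A_{jc}p_k}{A_{kc}p_j}\in[-\varepsilon,\varepsilon].\tag{7}
$$

Put $t_c=\sum_{k\ne c}A_{kc}S_{kc}=S_{cc}-m_c$. We can then write

$$S_{kc}=t_c+m_c\mathbf 1_{k=c}+E_{kc},\qquad|E_{kc}|\le\varepsilon .$$

Let $\nu_c=\alpha_cm_c/\sigma$, so that $\nu_c\ge p_c/\sigma\ge\rho/2$. Each column of $S$ has mean zero under the probability vector $\alpha/\sigma$. Hence $S_{jc}\le-\nu_c+2\varepsilon<0$ for $j\ne c$, and consequently $S_{cc}>0$. So (6) implies the conclusion of the theorem.

**Step 2: angles between prototypes.** Expanding the covariance of columns $j\ne c$ under $\alpha/\sigma$ gives

$$
\frac{(S^\top D_\alpha S)_{jc}}\sigma\le-\nu_j\nu_c+2\varepsilon(\nu_j+\nu_c)+\varepsilon^2\le-\frac{\nu_j\nu_c}2 .
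$$

Thus $(S^\top D_\alpha S)_{jc}\le-p_jp_c/4$. Equation (5) and Lemma A.3 now yield

$$-w_j^\top w_c\ge\frac{p_jp_c}{4(\lambda_j+\lambda_c)}.\tag{8}$$

**Step 3: improving (6).** Take the inner product of the first equation in (3) with $-w_j$. By (8),

$$\frac{m_jb_{jc}}4\le\sum_{k\ne c}A_{kc}(S_{kj}-S_{cj}).$$

The term $k=j$ is at most $A_{jc}(m_j+\varepsilon)\le2m_jA_{jc}$. For $k\ne j,c$, condition (6) and the identity in (7) give

$$S_{kj}-S_{cj}\le\tau\log Y,\qquad Y=\frac{32m_c(\lambda_j+\lambda_c)}{\rho\lambda_j}>1 .$$

We claim that $\tau\log Y\le m_jb_{jc}/8$.

- If $\lambda_j\ge\lambda_c$, put $x=m_c/\rho\ge1$. Then $\tau\log Y\le\tau\log(64x)\le4.2\,\tau x\le\rho^2x/32$. On the other hand, $m_jb_{jc}/8\ge p_cm_c/(16m_j)\ge\rho^2x/32$.
- If $\lambda_j<\lambda_c$, then $m_jb_{jc}/8\ge\rho/16$. Also $Y\le128/\rho^3$, so $\tau\log Y\le\varepsilon\le\rho/40$.

It follows that $A_{jc}\ge b_{jc}/16$.

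**Step 4: continuation from balanced data.** Move along the segment from the uniform vector to $p$. All frequencies stay at least $\rho$. At the uniform vector the minimizer is NC, so $A_{jc}=1/(K-1)$ and (6) holds. By Lemma A.2, the set where (6) holds is closed. By Step 3 it is also open. It is therefore the whole segment. ∎

### Proof of Theorem 4.1

For small $\tau$ the preceding estimates apply, and $\varepsilon\to0$. Take a subsequential limit of $(U,W,A,\alpha,\lambda)$. It satisfies (2)–(4), with $A_{jc}>0$ and $S_{cc}-S_{jc}=m_c>0$ for all $j\ne c$.

The affine function $x\mapsto1+(w_c^\top x-S_{cc})/m_c$ equals $\mathbf 1_{j=c}$ at $u_j$. So the $u_j$ form a simplex. By (3), its inward normals are the $w_c$, its altitudes are the $m_c$, and $\bar A=A$. In particular it is acute.

Take any other simplex with vertices on the unit sphere, and use its inward normals as prototypes. Then

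$$\sum_cp_ch'_c=\langle B,S'\rangle=\sigma-\tfrac12\langle\Lambda,\Gamma'\rangle\le\sigma=\sum_cp_ch_c .$$

Equality forces $\Lambda\Gamma'=0$, so the second simplex also satisfies (3). It then has the same altitudes and foot coordinates, hence the same $G$. It also satisfies $\sum\alpha_ju'_j=0$. This proves uniqueness, and therefore convergence.

If the limit is regular, then $w_c=u_c$ and $A_{jc}=1/(K-1)$. By (3), $\sum_cp_cu_c$ is parallel to every $u_j$. As $K\ge3$, this sum vanishes, so $p$ is uniform. The converse is the balanced NC theorem. ∎

### Proof of Proposition 4.5

Up to additive constants, the two collapsed losses are

$$\sum_cp_c\log\Big(1+\sum_{j\ne c}r_{jc}e^{-\Delta_{jc}/\tau}\Big).$$

For NormFace, $r_{jc}=1$ and $\Delta_{jc}=S_{cc}-S_{cj}$. For NTCE, $r_{jc}=p_j/p_c$ and $\Delta_{jc}=S_{cc}-S_{jc}$.

Put $\Delta^*=K/(K-1)$. At NC both losses are at most $(K-1)e^{-\Delta^*/\tau}$. Since $x\log(1+y/x)$ increases in both variables, every minimizer satisfies

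$$p_{\min}\log(1+e^{-\Delta_{jc}/\tau})\le(K-1)e^{-\Delta^*/\tau}\qquad(j\ne c).\tag{9}$$

Use $\log(1+t)\ge t/2$ on $[0,1]$. The NormFace hypothesis gives $\Delta_{jc}>0$, which is correct classification. The NTCE hypothesis gives $\Delta_{jc}>1$, and hence $S_{cc}>0>S_{jc}$.

For fixed $p$, (9) shows that every limit as $\tau\to0$ has all $\Delta_{jc}\ge\Delta^*$. With $\bar u=\frac1K\sum u_c$, the average of the $\Delta_{jc}$ is

$$\frac{\Delta^*}K\sum_cw_c^\top(u_c-\bar u)\le\Delta^*\sqrt{1-\|\bar u\|^2}.$$

So $\bar u=0$, $w_c=u_c$ and all $\Delta_{jc}=\Delta^*$. This is NC. ∎

## Appendix C. The Matching Construction

We prove Theorem 4.3 in four steps. The first two reduce NONL to a Euclidean problem. The last two construct a suitable instance of that problem.

### Step 1: a Euclidean variational problem

Let $a_1,\dots,a_n>0$ with $n\ge2$. For points $x=(x_1,\dots,x_n)$ in a Euclidean space of dimension at least $n$, let $\bar h_c(x)$ be the distance from $x_c$ to the convex hull of the other points. Define

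$$
Z=\sum_ja_je^{\|x_j\|^2/2},\qquad\omega_j=\frac{a_je^{\|x_j\|^2/2}}Z,\qquad
J_a(x)=\log Z-\sum_ca_c\bar h_c(x).
$$

**Lemma C.1.** *The function $J_a$ has a unique minimizer, which is an acute simplex. A simplex is the minimizer if and only if, with $q_c=a_ch_c^3$,*

$$\sum_j\omega_jx_j=0,\qquad\sum_cq_cg_cg_c^\top=\sum_j\omega_jx_jx_j^\top.\tag{10}$$

*In that case*

$$GD_qG=D_\omega-\omega\omega^\top.\tag{11}$$

*Proof.* We first find a simplex satisfying (10). Replace convex hulls by affine hulls in $J_a$. The resulting function is lower semicontinuous and coercive, so it has a minimizer. Adding $sI$ to the Gram matrix of the points raises $\log Z$ by $s/2$ and raises every squared distance to an affine hull by at least $s$. If one such distance were zero, this would lower the function for small $s$. So the minimizer is a simplex.

Stationarity under translations gives the first equation in (10). Under $x_j\mapsto(I+sX)x_j$, with $X$ acting on the span of the points, the derivative of $h_c$ is $h_c^3g_c^\top Xg_c$. That of $\log Z$ is $\sum\omega_jx_j^\top Xx_j$. This gives the second equation.

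Now let $x$ be any simplex satisfying (10). Since $g_c^\top x_j=\mathbf 1_{j=c}-\omega_c$, equation (11) follows. Lemma A.3, applied to $D_q^{1/2}GD_q^{1/2}$, shows that the simplex is acute. In particular $\bar h_c(x)=h_c$.

For any configuration $x'$, put

$$\ell_c=\Big\|x'_c-\sum_{j\ne c}\bar A_{jc}x'_j\Big\|=h_c^2\Big\|\sum_jG_{jc}x'_j\Big\|.$$

Then $\bar h_c(x')\le\ell_c\le h_c/2+\ell_c^2/(2h_c)$. By (11),

$$\sum_ca_c\bar h_c(x')\le\tfrac12\sum_ca_ch_c+\tfrac12\sum_j\omega_j\|x'_j\|^2-\tfrac12\Big\|\sum_j\omega_jx'_j\Big\|^2 .$$

Convexity of log-sum-exp gives $\log Z'\ge\log Z+\frac12\sum\omega_j(\|x'_j\|^2-\|x_j\|^2)$. The trace of (10) gives $\sum\omega_j\|x_j\|^2=\sum a_ch_c$. Together these imply $J_a(x')\ge J_a(x)$.

Equality requires $\sum\omega_jx'_j=0$ and $\bar h_c(x')=\ell_c=h_c$. Because all $\bar A_{jc}$ are positive, $\sum_j\bar A_{jc}x'_j$ is then the foot of the altitude from $x'_c$. So $x'$ is a simplex with the same $G$, and it is an orthogonal image of $x$. ∎

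At the minimizer, write $z_j=\|x_j\|^2$ and define

$$\kappa_c=\omega_c+\tfrac12\sum_jG_{cj}(z_j-z_c).\tag{12}$$

These are the barycentric coordinates of the circumcenter, although we only need the formula. Expanding the squares and using $\sum_jG_{jc}x_j=g_c$ gives

$$\sum_{j\ne c}\bar A_{jc}\|x_c-x_j\|^2=2(1-\kappa_c)h_c^2.\tag{13}$$

### Step 2: lifting back to the hypersphere

**Lemma C.2.** *Let $n=K-1$. Suppose that $\tau\to0$ and $p_c/\sqrt\tau\to a_c>0$ for $1\le c\le n$. Let $h,\kappa$ belong to the minimizer of $J_a$. For distinct $j,c\ge1$, the NONL minimizers satisfy*

$$\liminf\frac{S_{jc}}{\sqrt\tau}\ge-\kappa_ch_c,\qquad\limsup\frac{S_{cc}}{\sqrt\tau}\le h_c\max\{1,1-\kappa_c\}.$$

*Proof.* **(A) Features.** For any unit configuration and $c\ge1$, put

$$x_c=\frac{u_c+w_0}{\sqrt\tau},\qquad\Delta_c=S_{cc}-\max_{j\ne c}S_{jc},\qquad a_c^\tau=\frac{p_c}{\sqrt\tau},$$

where the maximum includes $j=0$. Then $S_{c0}=-1+\tau\|x_c\|^2/2$ and $\Delta_c\le\sqrt\tau\,\bar h_c(x)$. Substituting into (1) gives, uniformly over configurations,

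$$
\frac{F+2p_0}\tau-p_0\log\sqrt\tau
=p_0\Big(\frac{\|u_0-w_0\|^2}{2\tau}+\log\sum_{j\ge1}a_j^\tau e^{\|x_j\|^2/2}\Big)-\sum_{c\ge1}a_c^\tau\frac{\Delta_c}{\sqrt\tau}+o(1).\tag{14}
$$

For an upper bound, place the minimizer $x^*$ of $J_a$ orthogonally to a unit vector $\mathbf n$. Set $u_0=w_0=\mathbf n$ and

$$u_c=\sqrt\tau\,x_c^*-\sqrt{1-\tau\|x_c^*\|^2}\,\mathbf n,\qquad w_c=\sqrt{1-\sqrt\tau}\;h_cg_c-\tau^{1/4}\mathbf n .$$

Here $S_{cc}-S_{0c}\sim2\tau^{1/4}$, while $S_{cc}-S_{jc}\sim\sqrt\tau h_c$ for the other tail classes. So (14) tends to $\min J_a$.

Along the true minimizers, coercivity now bounds $x$. Pass to any subsequence on which $x$, $W$ and $A$ converge. Comparison with the upper bound shows that $x$ tends to a minimizer of $J_a$, and that

$$\|u_0-w_0\|=o(\sqrt\tau),\qquad\Delta_c/\sqrt\tau\to h_c .$$

Since $x_c^\top w_0=\sqrt\tau\|x_c\|^2/2$, the limit points $x_c$ are orthogonal to the limit of $w_0$.

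**(B) Prototypes.** In the limit, $w_c^\top(x_c-x_j)\ge h_c$ for all tail indices $j\ne c$. Averaging with weights $\bar A_{jc}$ shows that $w_c\to h_cg_c$. Hence

$$(S_{cc}-S_{jc})/\sqrt\tau\to h_c\qquad(j\ge1,\ j\ne c).\tag{15}$$

The definition of $A$ gives

$$0\le\max_{k\ne c}S_{kc}-S_{jc}\le\tau\log\frac1{A_{jc}\,p_{\min}}.\tag{16}$$

Averaging with weights $A_{jc}$ yields $0\le m_c-\Delta_c\le\tau\log(K/p_{\min})$. So $m_c/\sqrt\tau\to h_c$. By (3),

$$\frac{m_c}{\sqrt\tau}w_c=\sum_{j\ge1,\,j\ne c}A_{jc}(x_c-x_j)+\frac{A_{0c}}{\sqrt\tau}(u_c-u_0).$$

The last term must be bounded, and it is asymptotically parallel to $w_0$. Project onto the span of the limit simplex. Affine independence then gives $A_{jc}\to\bar A_{jc}$ for $j\ge1$.

**(C) Scores.** Take the inner product of the first equation in (3) with $u_c$. This gives $2m_cS_{cc}=\sum_{j\ne c}A_{jc}\|u_c-u_j\|^2$. By (13),

$$\frac{S_{cc}}{\sqrt\tau}=(1-\kappa_c)h_c+\frac{A_{0c}\|u_c-u_0\|^2}{2m_c\sqrt\tau}+o(1).$$

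The middle term is nonnegative, so (15) proves the first claim.

For the second claim, if $A_{0c}\le\tau^2$ then the middle term is $o(1)$. Otherwise (16) gives $S_{cc}-S_{0c}=\sqrt\tau(h_c+o(1))$. In addition,

$$S_{cc}+S_{0c}=\sqrt\tau\,w_c^\top x_c+w_c^\top(u_0-w_0)=\sqrt\tau\big((1-\omega_c)h_c+o(1)\big).$$

Adding the two gives $S_{cc}\le\sqrt\tau(h_c+o(1))$. ∎

### Step 3: an explicit triangle

For $s>0$ consider

$$x_1=s\big(\tfrac12,-\tfrac1{15}\big),\quad x_2=s\big(-\tfrac12,-\tfrac1{15}\big),\quad x_3=s\big(0,\tfrac{14}{15}\big),\qquad
a^\circ=s\Big(\tfrac{7\sqrt5}{96},\tfrac{7\sqrt5}{96},\tfrac7{1800}\Big).$$

We have $z_3-z_1=37s^2/60$. Choose $s$ so that $e^{37s^2/120}=75\sqrt5/28$. Then $\omega=(7,7,1)/15$, and

$$g_{1,2}=\tfrac1s\big(\pm1,-\tfrac12\big),\qquad g_3=\tfrac1s(0,1),\qquad q=s^4\big(\tfrac7{60},\tfrac7{60},\tfrac7{1800}\big).$$

The $\omega$-mean of the points is zero, and both matrices in (10) equal $s^2\operatorname{diag}(7/30,\,14/225)$. So this triangle minimizes $J_{a^\circ}$. We mark its quantities with $\circ$. The two values we need are

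$$\kappa_3^\circ=\frac1{15}+\frac{37}{120}=\frac38,\qquad\frac{1/q_3^\circ}{\sum_{c\le3}1/q_c^\circ}=\frac{15}{16}.\tag{17}$$

### Step 4: adding light vertices

Add $V=K-4\ge2$ vertices, indexed by $v=4,\dots,K-1$, each of weight $\eta$. Thus $a=(a^\circ,\eta,\dots,\eta)$.

**Lemma C.3.** *As $\eta\to0$, the minimizer of $J_a$ satisfies $h_3\to s$, $h_v\to0$ and $\limsup\kappa_3\le-3/32$. Moreover, $\kappa_v>0$ for small $\eta$.*

*Proof.* By uniqueness, $G,q,\omega,z$ are invariant under permutations of the light vertices. Let $\Omega=\sum_v\omega_v$ and $x_T=(x_1,x_2,x_3)$.

**(A) The triangle persists.** As a comparison, keep the triangle of Step 3 and put all light vertices at distance $R$ from the origin, orthogonally to its plane. Letting $\eta\to0$ and then $R\to\infty$ gives $\limsup\min J_a\le\min J_{a^\circ}$.

At the minimizer, let $\zeta=\max_j\|x_j\|$. For small $\eta$ we have $J_a\ge\log\eta+\zeta^2/2-2\zeta\sum a_c$. So $\zeta^2=O(\log(1/\eta))$, and $\eta h_v\to0$. Now

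$$J_a(x)=J_{a^\circ}(x_T)+\sum_{c\le3}a_c\big(\bar h_c(x_T)-h_c\big)+\log\frac1{1-\Omega}-V\eta h_v .$$

The two middle terms are nonnegative. It follows that $x_T$ converges to the triangle of Step 3, that $h_c\to h_c^\circ$ for $c\le3$, and that $\Omega\to0$. In particular $Z$ stays bounded.

For $c\le3$, the barycentric gradient of the triangle $x_T$ is the orthogonal projection of $g_c$ onto its plane. Their norms have the same limit, so their difference tends to zero. Thus $G_{jc}\to G^\circ_{jc}$ for $j,c\le3$.

**(B) The light vertices move far away.** Let $\chi$ be the indicator vector of the light vertices, and put $\gamma=\chi^\top G\chi>0$. By symmetry, acuteness and $G\mathbf 1=0$,

$$(G\chi)_v=\gamma/V,\qquad(G\chi)_c=-\gamma\phi_c\quad(c\le3),$$

where $\phi$ is a probability vector. Evaluating the quadratic forms in (11) at $\chi$ gives

$$\gamma^2\Big(\sum_{c\le3}q_c\phi_c^2+\frac{q_v}V\Big)=\Omega(1-\Omega).\tag{18}$$

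So $\gamma\to0$. The sum of the light barycentric coordinates has gradient of norm $\sqrt\gamma$, and it changes by one between $x_1$ and $x_v$. Hence $\|x_v-x_1\|\ge\gamma^{-1/2}$, which gives

$$z_v\to\infty,\qquad\liminf\gamma z_v\ge1.\tag{19}$$

For small $\eta$, $z_v$ is therefore the largest of the $z_j$. Acuteness and (12) give $\kappa_v>0$.

Next, apply (11) to the difference of the coordinate vectors of two light vertices $v\ne v'$. This gives

$$\omega_v=(G_{vv}-G_{vv'})^2q_v\le4G_{vv}^2q_v=4\eta/h_v .$$

Hence $h_v\le4Ze^{-z_v/2}\to0$. In particular $q_v\to0$, and (18) yields $\Omega=O(\gamma^2)$.

**(C) The curvature becomes negative.** Apply (11) to $\chi$, take coordinate $c\le3$, and divide by $-\gamma$:

$$\sum_{j\le3}G_{cj}q_j\phi_j=\frac{\omega_c\Omega}\gamma-\frac{\gamma\phi_cq_v}V\longrightarrow0 .$$

The kernel of $G^\circ$ consists of the constant vectors. So every limit of $\phi$ is proportional to $(1/q_j^\circ)_j$, and (17) gives $\phi_3\to15/16$. By (12),

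$$\kappa_3=\omega_3+\tfrac12\sum_{j\le3}G_{3j}(z_j-z_3)-\tfrac12\gamma\phi_3(z_v-z_3).$$

Using (17) and (19), we obtain $\limsup\kappa_3\le\frac38-\frac{15}{32}=-\frac3{32}$. ∎

**Proof of Theorem 4.3.** By Lemma C.3, we can fix $\eta\le a_3^\circ$ such that $\kappa_v>0$ and $-\kappa_3h_3>h_v$. For each small $\tau$, choose rational frequencies with $|p_c-a_c\sqrt\tau|\le\tau$ for $c\ge1$, and give the remaining mass to class 0. Then $p_{\min}\ge\frac\eta2\sqrt\tau$. Lemma C.2 gives

$$\liminf\frac{S_{v3}-S_{vv}}{\sqrt\tau}\ge-\kappa_3h_3-h_v>0\qquad(v=4,\dots,K-1).$$

By Lemmas A.1 and A.2, these are the scores of all samples of class $v$ at every global minimizer. ∎

## Appendix D. The Three-Class Example

We prove Proposition 4.4. Let $N=\lceil200/\tau\rceil\le201/\tau$, so that $p=(N,3,1)/(N+4)$. Let $2\theta$ be the angle between $u_1$ and $u_2$, and put $\delta=\|u_1-u_2\|=2\sin\theta$. Define

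$$r_1=\frac{A_{01}}{A_{21}}=Ne^{(S_{01}-S_{21})/\tau},\qquad r_2=\frac{A_{02}}{A_{12}}=\frac N3e^{(S_{02}-S_{12})/\tau}.$$

**Step 1: the tail features are close but distinct.** Let $c\in\{1,2\}$ index the feature farther from $-w_0$. Then $A_{c0}\ge1/4$. By (3), $\alpha_cu_c$ lies within distance $p_1+p_2$ of $-p_0A_{c0}w_0$. So its angle to $-w_0$ is at most $\arcsin(16/N)$. Therefore

$$\delta\le32/N\le0.16\,\tau\le0.016 .$$

Since $\sum\alpha_ju_j=0$, the point $-u_0$ lies on the short arc between $u_1$ and $u_2$. Thus $\|u_0+u_c\|\le\delta$ for $c=1,2$, and

$$S_{01}-S_{21}\ge-2S_{21}-\delta,\qquad|S_{02}-S_{12}+2S_{22}|\le2\delta.\tag{20}$$

If $\delta=0$, then (3) gives $w_2=u_2=-u_0$ and $m_2\le2r_2=\frac{2N}3e^{-2/\tau}<p_2$. This contradicts (4), so $\delta>0$.

**Step 2: planar coordinates.** Choose orthonormal vectors $\mathbf n,\mathbf e$ with

$$u_{1,2}=\cos\theta\,\mathbf n\pm\sin\theta\,\mathbf e,\qquad-u_0=\cos\psi\,\mathbf n+\sin\psi\,\mathbf e,\qquad|\psi|\le\theta .$$

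Put $H=\cos\theta+\cos\psi\in[1.99,2]$ and $k_{1,2}=\sin\theta\pm\sin\psi\in[0,\delta]$. By (3), $w_c$ is a positive multiple of $(u_c-u_{3-c})+r_c(u_c-u_0)$. So $w_{1,2}=\sin\varphi_{1,2}\,\mathbf n\pm\cos\varphi_{1,2}\,\mathbf e$, where $\varphi_c\in(0,\pi/2)$ and

$$\cot\varphi_c=\frac{\delta/r_c+k_c}H,\qquad\sin\varphi_c\ge\frac{1.99\,r_c}{\delta+2r_c}.\tag{21}$$

The two scores of interest are $S_{21}=\sin(\varphi_1-\theta)$ and $S_{22}=\sin(\varphi_2+\theta)$.

**Step 3: bounds on $r_2$ and $\varphi_2$.** If $r_2>1/50$, then (21) gives $S_{22}\ge\sin\varphi_2\cos\theta\ge0.7$. By (20), $r_2\le\frac N3e^{-1.36/\tau}<1/50$, a contradiction. So $r_2\le1/50$.

If $\sin\varphi_2\le5\delta$, then $S_{22}\le5.5\,\delta$. By (20), $r_2\ge\frac N3e^{-13\delta/\tau}>1$, again a contradiction. So $\delta<\frac15\sin\varphi_2$, and (21) gives

$$\sin^2\varphi_2\ge5r_2(1.99-2\sin\varphi_2).$$

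If $\sin\varphi_2\le0.4$, this yields $\sin^2\varphi_2\ge5.9\,r_2$. Otherwise the same bound follows from $r_2\le1/50$.

**Step 4: the wrong prototype wins.** Suppose that $S_{21}\le S_{22}$. By (20), $r_1/r_2\ge3e^{-3\delta/\tau}>1.8$. Then (21) gives

$$\cot\varphi_2-\cot\varphi_1\ge\frac\delta H\Big(\frac1{r_2}-\frac1{r_1}-1\Big)\ge\frac{0.21\,\delta}{r_2}.$$

So $\varphi_1>\varphi_2$, and

$$\sin(\varphi_1-\varphi_2)\ge\sin^2\varphi_2\,(\cot\varphi_2-\cot\varphi_1)\ge1.2\,\delta>\sin2\theta .$$

Hence $\varphi_2+\theta<\varphi_1-\theta<\pi/2$, which gives $S_{21}>S_{22}$ and contradicts the supposition. Class 2 is therefore misclassified. ∎
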